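\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sd}{\mathbin{\overset{*}{-}}}

\begin{document}

\title{On the $c$-subdifferential of a difference of functions: a proof without conjugation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a direct proof of the theorem of Fajardo and Vidal which bounds the $\varepsilon$-$c$-subdifferential of $f-g$ by an intersection of star-differences. The proof adds two pairs of inequalities. It uses no conjugates, duality or separation, and it removes the hypothesis that $g$ is evenly convex. When $g$ is evenly convex and $f-g$ is proper, we show that the bound is exactly the closure of the $\varepsilon$-$c$-subdifferential. We also observe that, for evenly convex $g$, the associated necessary optimality condition is sufficient.
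\end{abstract}

\noindent\textbf{AMS classification:} 52A20, 26B25, 90C26, 90C46

\section{Introduction}
\label{sec:1}

A DC problem asks for the infimum of a difference $f-g$ of two convex functions. Although such a problem is not convex, its global solutions can be recognized from approximate subdifferentials. For proper convex lower semicontinuous functions, Hiriart-Urruty \cite{HU} characterized them by the inclusions $\partial_\lambda g(a)\subseteq\partial_\lambda f(a)$, $\lambda\geq0$. Mart\'inez-Legaz and Seeger \cite{MLS} recovered this criterion from a formula expressing $\partial_\varepsilon(f-g)(a)$ through star-differences of the approximate subdifferentials of $f$ and $g$.

Evenly convex functions \cite{RVP} form a wider class than the convex lower semicontinuous ones. They have their own conjugation scheme, called $c$-conjugation \cite{MLVP}, and a corresponding approximate subdifferential $\partial_{c,\varepsilon}$ \cite{FVR}. In this setting, Fajardo and Vidal \cite[Th.~5.4]{FV} proved that
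\begin{equation}\label{eq:main}
\partial_{c,\varepsilon}(f-g)(a)\subseteq\bigcap_{\lambda\geq0}\left\{\partial_{c,\varepsilon+\lambda}f(a)\sd\partial_{c,\lambda}g(a)\right\}
\end{equation}
whenever $f$ and $g$ are proper and $g$ is evenly convex. Their optimality conditions are corollaries of this theorem.

Their proof, the only one we know of, has four ingredients. The first is a description of $\varepsilon$-$c$-subgradients by $c$-conjugates. The second is the biconjugation theorem for evenly convex functions. The third is a duality formula of Toland--Singer type, derived from the second and going back to \cite{ML}. The fourth is the even convexity of a sum of evenly convex functions, which is needed to apply that formula to an auxiliary function.

Our purpose is to prove \eqref{eq:main} with none of these ingredients, for arbitrary proper functions. The idea is to write $f=(f-g)+g$ and add subgradient inequalities. It is known for other subdifferentials: Bo\c{t} and Nechita \cite[Prop.~4]{BN} use it for the Dini--Hadamard $\varepsilon$-subdifferential, and refer to \cite{APS} for the Fr\'echet case. What we point out is that it also suffices for \eqref{eq:main}, although the coupling function $c$ takes infinite values and is not additive.

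The note is arranged as follows. Section~\ref{sec:2} contains the definitions and Section~\ref{sec:3} the whole proof of \eqref{eq:main}. The remaining sections are complements on which that proof does not depend. Section~\ref{sec:4} shortens the proof of the theorem on $\varepsilon$-directional derivatives in \cite{FV} and computes the right-hand side of \eqref{eq:main}. Section~\ref{sec:5} treats optimality conditions, and Section~\ref{sec:6} concludes.

\section{Preliminaries}
\label{sec:2}

Let $X$ be a separated locally convex space, $X^*$ its dual with the weak$^*$ topology, and $W:=X^*\times X^*\times\R$. For $h:X\to\Rbar$ we write $\dom h:=\{x\in X:h(x)<+\infty\}$. We call $h$ \emph{proper} if $\dom h\neq\emptyset$ and $h$ never takes the value $-\infty$. We call it \emph{evenly convex}, or \emph{e-convex}, if its epigraph is an intersection of open half-spaces. As in \cite[Sec.~5]{FV}, the difference of two proper functions is formed with the rule $(+\infty)-(+\infty)=+\infty$, so that $\dom(f-g)=\dom f$.

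\begin{definition}[{see \cite[Def.~5.2]{FV}}]\label{def:star}
The \emph{star-difference} of $A,B\subseteq W$ is
\[
A\sd B:=\{w\in W: w+B\subseteq A\}.
\]
\end{definition}

For $x\in X$ and $w=(x^*,u^*,\alpha)\in W$, the coupling function of \cite{MLVP} is
\[
c(x,w):=\begin{cases}\ip{x}{x^*}&\text{if }\ip{x}{u^*}<\alpha,\\ +\infty&\text{otherwise.}\end{cases}
\]

\begin{definition}[{\cite[Def.~4]{FVR}}]\label{def:sub}
Let $h:X\to\Rbar$, $a\in X$ and $\varepsilon\geq0$. If $h(a)\in\R$, the \emph{$\varepsilon$-$c$-subdifferential} $\partial_{c,\varepsilon}h(a)$ consists of those $w=(x^*,u^*,\alpha)\in W$ for which $\ip{a}{u^*}<\alpha$ and
\begin{equation}\label{eq:def}
h(x)-h(a)\geq c(x,w)-c(a,w)-\varepsilon\quad\text{for all }x\in X.
\end{equation}
If $h(a)\notin\R$, it is empty. We abbreviate $\partial_{c,0}$ to $\partial_c$.
\end{definition}

We allow $h$ to be improper because $f-g$ may take the value $-\infty$. Inequality \eqref{eq:def} is automatic outside $\dom h$, and on $\dom h$ it forces $c(x,w)$ to be finite. Hence, for $h(a)\in\R$, the relation $(x^*,u^*,\alpha)\in\partial_{c,\varepsilon}h(a)$ means precisely that
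\begin{equation}\label{eq:pair}
\ip{x}{u^*}<\alpha\quad\text{and}\quad h(x)-h(a)\geq\ip{x-a}{x^*}-\varepsilon\qquad\text{for all }x\in\dom h.
\end{equation}
The second condition says that $x^*$ belongs to the Fenchel $\varepsilon$-subdifferential $\partial_\varepsilon h(a)$. This reading of the definition is also recorded in \cite[Sec.~3]{FV}.

\section{The $c$-subdifferential of a difference}
\label{sec:3}

The following statement is \cite[Th.~5.4]{FV} without the assumption that $g$ is e-convex.

\begin{theorem}\label{th:main}
Let $f,g:X\to\Rbar$ be proper functions, $a\in X$ and $\varepsilon\geq0$. Then
\[
\partial_{c,\varepsilon}(f-g)(a)\subseteq\bigcap_{\lambda\geq0}\left\{\partial_{c,\varepsilon+\lambda}f(a)\sd\partial_{c,\lambda}g(a)\right\}.
\]
\end{theorem}

\begin{proof}
Take $(x^*,u^*,\alpha)\in\partial_{c,\varepsilon}(f-g)(a)$, $\lambda\geq0$ and $(y^*,v^*,\beta)\in\partial_{c,\lambda}g(a)$. Since $(f-g)(a)$ is finite, so are $f(a)$ and $g(a)$. Let $x\in\dom f$. By \eqref{eq:pair} for $f-g$,
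\[
\ip{x}{u^*}<\alpha,\qquad f(x)-g(x)-f(a)+g(a)\geq\ip{x-a}{x^*}-\varepsilon.
\]
The second inequality excludes $g(x)=+\infty$, so \eqref{eq:pair} for $g$ gives
\[
\ip{x}{v^*}<\beta,\qquad g(x)-g(a)\geq\ip{x-a}{y^*}-\lambda.
\]
All terms are finite, and adding the two lines yields
\[
\ip{x}{u^*+v^*}<\alpha+\beta,\qquad f(x)-f(a)\geq\ip{x-a}{x^*+y^*}-(\varepsilon+\lambda).
\]
By \eqref{eq:pair} for $f$, this says that $(x^*,u^*,\alpha)+(y^*,v^*,\beta)\in\partial_{c,\varepsilon+\lambda}f(a)$.
\end{proof}

\begin{remark}
The computation is a direct proof of the sum rule for the pair $f-g$, $g$. A sum rule appears in \cite[Th.~3.8~iii)]{FV}, where it is obtained through $c$-conjugates and is not applied to differences.
\end{remark}

\begin{remark}
Definition~\ref{def:star} gives $A\sd\emptyset=W$. Thus the theorem asserts that $w+\partial_{c,\lambda}g(a)\subseteq\partial_{c,\varepsilon+\lambda}f(a)$ for all $w\in\partial_{c,\varepsilon}(f-g)(a)$ and $\lambda\geq0$, which is also what the proof in \cite{FV} establishes. The rule $A\sd\emptyset=A$, mentioned after \cite[Def.~5.2]{FV}, would make \eqref{eq:main} false even for e-convex functions. Indeed, let $f(x)=g(x)=-\sqrt{x}$ for $x\geq0$, with value $+\infty$ for $x<0$. Then $\partial_cf(0)=\partial_cg(0)=\emptyset$, whereas $(0,0,1)\in\partial_c(f-g)(0)$.
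\end{remark}

\section{Further results on the $c$-subdifferential}
\label{sec:4}

Description \eqref{eq:pair} also reduces \cite[Th.~4.4]{FV} to a substitution. For $f$ proper and $a\in\dom f$, put
\begin{align*}
f'_\varepsilon(a,u)&:=\inf_{t>0}\frac{f(a+tu)-f(a)+\varepsilon}{t},\\
\mathcal N(\dom f,a)&:=\{u^*\in X^*:\ip{x-a}{u^*}\leq0\text{ for all }x\in\dom f\},
\end{align*}
and let $\R_{++}:=(0,+\infty)$.

\begin{theorem}[{\cite[Th.~4.4]{FV}}]
Let $f:X\to\Rbar$ be proper, $a\in\dom f$ and $\varepsilon\geq0$. Then
\begin{multline*}
\partial_cf'_\varepsilon(a,\cdot)(0)\cap\{(x^*,u^*,\alpha)\in W:\ip{a}{u^*}<\alpha\}\\
=\partial_{c,\varepsilon}f(a)\cap\bigl(X^*\times\mathcal N(\dom f,a)\times\R_{++}\bigr).
\end{multline*}
\end{theorem}

\begin{proof}
The function $p:=f'_\varepsilon(a,\cdot)$ vanishes at $0$, and its domain consists of the vectors $(x-a)/t$ with $x\in\dom f$ and $t>0$. By \eqref{eq:pair} and the definition of $p$ as an infimum, $(x^*,u^*,\alpha)\in\partial_cp(0)$ if and only if
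\[
\ip{x-a}{u^*}<t\alpha\quad\text{and}\quad f(x)-f(a)+\varepsilon\geq\ip{x-a}{x^*}
\]
for all $x\in\dom f$ and $t>0$. The first condition implies $\alpha>0$ (take $x=a$) and $u^*\in\mathcal N(\dom f,a)$ (let $t\downarrow0$), and these two facts imply it in turn. Therefore
\[
\partial_cp(0)=\partial_\varepsilon f(a)\times\mathcal N(\dom f,a)\times\R_{++}.
\]
For $u^*\in\mathcal N(\dom f,a)$, the inequality $\ip{x}{u^*}<\alpha$ holds on all of $\dom f$ if and only if it holds at $a$. The result now follows from \eqref{eq:pair} for $f$.
\end{proof}

Even convexity becomes relevant when one tries to reverse \eqref{eq:main}. For this we use one published result: \emph{every proper e-convex function on $X$ is the pointwise supremum of a family of functions $c(\cdot,w)-r$, with $w\in W$ and $r\in\R$} \cite{MLVP}. We need it in the following form.

\begin{lemma}\label{lem:sup}
Let $g:X\to\Rbar$ be proper and e-convex, and $a\in\dom g$. Then, for all $x\in X$,
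\[
g(x)-g(a)=\sup\{c(x,w)-c(a,w)-\lambda:\lambda\geq0,\ w\in\partial_{c,\lambda}g(a)\}.
\]
In particular, $\partial_{c,\lambda}g(a)\neq\emptyset$ for some $\lambda\geq0$.
\end{lemma}

\begin{proof}
The inequality $\geq$ is \eqref{eq:def}. If $c(\cdot,w)-r\leq g$, then $c(a,w)$ is finite, $\lambda:=g(a)-c(a,w)+r$ is nonnegative, and
\[
c(\cdot,w)-c(a,w)-\lambda=c(\cdot,w)-r-g(a)\leq g-g(a).
\]
So $w\in\partial_{c,\lambda}g(a)$, and taking the supremum over these minorants gives the inequality $\leq$.
\end{proof}

The next proposition is the counterpart of the formula in \cite{MLS}. Its hypothesis $\dom f\subseteq\dom g$ says that $f-g$ is proper.

\begin{proposition}\label{prop:closure}
Let $f,g:X\to\Rbar$ be proper, with $g$ e-convex and $\dom f\subseteq\dom g$. For all $a\in\dom f$ and $\varepsilon\geq0$,
\[
\bigcap_{\lambda\geq0}\left\{\partial_{c,\varepsilon+\lambda}f(a)\sd\partial_{c,\lambda}g(a)\right\}=\cl\partial_{c,\varepsilon}(f-g)(a).
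\]
Moreover, inclusion \eqref{eq:main} is strict whenever this set is nonempty.
\end{proposition}

\begin{proof}
Denote the intersection by $R$, and put $L:=\partial_{c,\varepsilon}(f-g)(a)$ and
\[
S:=\partial_\varepsilon(f-g)(a)\times\{(u^*,\alpha):\ip{x}{u^*}\leq\alpha\text{ for all }x\in\dom f\}.
\]
The set $S$ is closed. By \eqref{eq:pair}, $L\subseteq S$ and $S+(0,0,\delta)\subseteq L$ for every $\delta>0$, so $S=\cl L$. The proof of Theorem~\ref{th:main} shows that $S\subseteq R$, because the sum of a weak and a strict inequality is strict.

Conversely, take $(x^*,u^*,\alpha)\in R$ and $x\in\dom f$. Let $\lambda\geq0$ and $w=(y^*,v^*,\beta)\in\partial_{c,\lambda}g(a)$; such pairs exist by Lemma~\ref{lem:sup}. For each $\delta>0$, \eqref{eq:pair} gives $(y^*,0,\delta)\in\partial_{c,\lambda}g(a)$. Hence $(x^*+y^*,u^*,\alpha+\delta)\in\partial_{c,\varepsilon+\lambda}f(a)$, and so
\[
\ip{x}{u^*}<\alpha+\delta,\qquad f(x)-f(a)\geq\ip{x-a}{x^*}-\varepsilon+\bigl[\ip{x-a}{y^*}-\lambda\bigr].
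\]
Letting $\delta\downarrow0$ gives $\ip{x}{u^*}\leq\alpha$. Since $x\in\dom g$, the bracket equals $c(x,w)-c(a,w)-\lambda$, whose supremum over $(\lambda,w)$ is $g(x)-g(a)$ by Lemma~\ref{lem:sup}. Thus $x^*\in\partial_\varepsilon(f-g)(a)$, and $R\subseteq S$.

Finally, if $(x^*,u^*,\alpha)\in S$, then $(x^*,0,0)\in S\setminus L$.
\end{proof}

\section{Optimality conditions for differences of functions}
\label{sec:5}

A point $a\in\dom h$ is an \emph{$\varepsilon$-minimizer} of $h$ if $h(a)-\varepsilon\leq h(x)$ for all $x\in X$. The first assertion below contains \cite[Cors.~5.5 and 5.7]{FV}, again without even convexity. The converse follows the usual argument for Hiriart-Urruty's criterion; see \cite{FML} for conditions of this kind in generalized conjugation theory.

\begin{proposition}\label{prop:opt}
Let $f,g:X\to\Rbar$ be proper, $a\in\dom f$ and $\varepsilon\geq0$. If $a$ is an $\varepsilon$-minimizer of $f-g$, then
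\begin{equation}\label{eq:opt}
\partial_{c,\lambda}g(a)\subseteq\partial_{c,\varepsilon+\lambda}f(a)\quad\text{for all }\lambda\geq0.
\end{equation}
If $g$ is e-convex, the converse is also true.
\end{proposition}

\begin{proof}
If $g(a)=+\infty$, then $(f-g)(a)=-\infty$ and every $\partial_{c,\lambda}g(a)$ is empty, so both properties hold. Otherwise, $a$ is an $\varepsilon$-minimizer if and only if
\begin{equation}\label{eq:min}
f(x)-f(a)\geq g(x)-g(a)-\varepsilon\quad\text{for all }x\in X.
\end{equation}
Combining \eqref{eq:min} with \eqref{eq:def} for $g$ gives \eqref{eq:opt}. Conversely, \eqref{eq:opt} gives
\[
f(x)-f(a)\geq c(x,w)-c(a,w)-\lambda-\varepsilon
\]
for all $x\in X$, $\lambda\geq0$ and $w\in\partial_{c,\lambda}g(a)$. If $g$ is e-convex, \eqref{eq:min} follows by Lemma~\ref{lem:sup}.
\end{proof}

\begin{remark}
In \cite[Ex.~5.6]{FV} a counterexample to this converse is proposed. There $a=(0,0)$, $g$ is the indicator function of $\{(x,y)\in\R^2:x+y<2\}$, and $f$ is finite at $(1,1)$. The verification uses the inclusion $\dom f\subseteq\dom g$, which fails at $(1,1)$. In fact \eqref{eq:opt} does not hold in that example: by \eqref{eq:pair}, the vector $((0,0),(1,1),2)$ belongs to $\partial_cg(a)$ but to none of the sets $\partial_{c,\varepsilon}f(a)$.
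\end{remark}

\section{Conclusions and future research}
\label{sec:6}

Inclusion \eqref{eq:main} and the necessary condition \eqref{eq:opt} follow from the definition of an $\varepsilon$-$c$-subgradient and hold for all proper functions. Even convexity of $g$ enters only in the converse statements, Propositions~\ref{prop:closure} and~\ref{prop:opt}. We have not considered the characterization of local minimizers by $\varepsilon$-$c$-subdifferentials, a question raised in \cite[Sec.~5]{FV}, for which \eqref{eq:pair} may again be a convenient starting point.

\begin{thebibliography}{10}

\bibitem{APS} T. Amahroq, J.-P. Penot, A. Syam, On the subdifferentiability of the difference of two functions and local minimization, \emph{Set-Valued Anal.} 16 (2008), 413--427.

\bibitem{BN} R.~I. Bo\c{t}, D.-M. Nechita, On the Dini-Hadamard subdifferential of the difference of two functions, \emph{J. Global Optim.} 50 (2011), 485--502. Numbering as in arXiv:1004.3136.

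\bibitem{FVR} M.~D. Fajardo, J. Vicente-P\'erez, M.~M.~L. Rodr\'iguez, Infimal convolution, $c$-subdifferentiability, and Fenchel duality in evenly convex optimization, \emph{TOP} 20 (2012), 375--396.

\bibitem{FV} M.~D. Fajardo, J. Vidal, On subdifferentials via a generalized conjugation scheme: an application to DC problems and optimality conditions, arXiv:2501.08064.

\bibitem{FML} F. Flores-Baz\'an, J.~E. Mart\'inez-Legaz, Simplified global optimality conditions in generalized conjugation theory, in \emph{Generalized Convexity, Generalized Monotonicity: Recent Results}, Kluwer, 1998.

\bibitem{HU} J.-B. Hiriart-Urruty, From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality, in \emph{Nonsmooth Optimization and Related Topics}, Plenum, 1989, 219--239.

\bibitem{ML} J.~E. Mart\'inez-Legaz, Generalized conjugation and related topics, in \emph{Generalized Convexity and Fractional Programming with Economic Applications}, Springer, 1990.

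\bibitem{MLS} J.~E. Mart\'inez-Legaz, A. Seeger, A formula on the approximate subdifferential of the difference of convex functions, \emph{Bull. Austral. Math. Soc.} 45 (1992), 37--41.

\bibitem{MLVP} J.~E. Mart\'inez-Legaz, J. Vicente-P\'erez, The e-support function of an e-convex set and conjugacy for e-convex functions, \emph{J. Math. Anal. Appl.} 376 (2011), 602--612.

\bibitem{RVP} M.~M.~L. Rodr\'iguez, J. Vicente-P\'erez, On evenly convex functions, \emph{J. Convex Anal.} 18 (2011), 721--736.

\end{thebibliography}

\end{document}
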